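\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\title{On the sharp variation exponent of the least-squares
projection method on nested subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Du proved that, for a bounded operator between Hilbert spaces with
finite-dimensional kernel, the least-squares projection method converges
exactly when the kernel is approximable and the offset angles are bounded by
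some $\vt<\pi/2$. For nested trial spaces we draw a stronger conclusion from
the same hypotheses. Let $1/q=1/2-\vt/\pi$ and $1/p=1/2+\vt/\pi$. Once the
trial space contains the kernel, the $q$-variation of all subsequent discrete
solutions is at most $7\sec\vt$ times the best approximation error, and the
error is at most $7\sec\vt$ times the $\ell^p$ norm of the subsequent
corrections (Theorem~\ref{thm1}). For every compact operator of infinite rank
on a separable space and every $0<\vt<\pi/2$, there are nested trial spaces
for which neither exponent can be improved (Theorem~\ref{thm2}). If the kernel
is infinite-dimensional and the method converges, every variation exponent
larger than $q$ remains valid, but $q$ itself can fail.
\end{abstract}

\section{Introduction}

This paper asks how much the approximations of a convergent least-squares
projection method can oscillate on their way to the solution. The method is a
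standard discretization of ill-posed operator equations, and the question of
whether it converges has been studied in detail (see Seidman \cite{Sei}, Du
\cite{Du}, Du--Du \cite{DD14,DD20} and Kindermann \cite{Kin}).

Throughout, $X$ and $Y$ are Hilbert spaces over $\mathbb K=\mathbb R$ or
$\mathbb C$, with $\dim X=\infty$, and $T\in\mathcal B(X,Y)$. We write
$T^\dag$ for the Moore--Penrose inverse, $\cD$, $\cN$, $\cR$ for domain,
kernel and range, and $P_E$ for the orthogonal projection onto a closed
subspace $E$. Take finite-dimensional subspaces $X_n\subseteq X$ with
$P_{X_n}\to I$ strongly, and put $T_n:=TP_{X_n}$. As in \cite{DD14},
$\{(X_n,T_n)\}$ is called an LPA (least-squares projection approximation) for
$T$. It is \emph{nested} if $X_1\subseteq X_2\subseteq\cdots$, and
\emph{convergent} if $T_n^\dag y\to T^\dag y$ for every $y\in\cD(T^\dag)$.
Convergence is known to be equivalent to
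\begin{equation}\label{bdd}
M:=\sup_n\|T_n^\dag T\|<\infty
\end{equation}
(see \cite[Lemma 2.2]{DD14}). Du and Du described this condition by means of
\emph{kernel approximability},
\begin{equation}\label{ka}
\dist\bigl(v,\cN(T)\cap X_n\bigr)\to0\quad\forall v\in\cN(T),
\end{equation}
and the \emph{offset angles}
\[
\theta_n:=\arcsin\bigl\|P_{T^\dag T(X_n)}-P_{T^*T(X_n)}\bigr\|.
\]
Their main theorem \cite[Theorem 1.2]{DD14} assumes $\dim\cN(T)<\infty$. It
says that \eqref{bdd} holds if and only if \eqref{ka} holds and
$\sup_n\theta_n<\pi/2$, and that under \eqref{ka}, for large $n$,
\begin{equation}\label{dd}
\|T_n^\dag y-T^\dag y\|\le\sec\theta_n\,\dist(T^\dag y,X_n)
\quad\forall y\in\cD(T^\dag).
\end{equation}
The restriction on the kernel has since been removed. Kindermann
\cite[Theorem 17]{Kin} did so with a different angle, and Du and Du
\cite{DD20} with a second family of principal angles.

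An estimate such as \eqref{dd} treats one level at a time. The distances on
its right-hand side can decay arbitrarily slowly. So it does not bound, in
terms of $\|T^\dag y\|$, the number of refinements that change the discrete
solution by more than a given tolerance. Our aim is an estimate for all levels
at once, with the right-hand side of \eqref{dd}. For nested LPAs we obtain the
following results.

\begin{itemize}
\item If $\dim\cN(T)<\infty$, \eqref{ka} holds and $\theta_n\le\vt<\pi/2$,
then the error in \eqref{dd} can be replaced by the $q$-variation of all later
discrete solutions, where $q=2\pi/(\pi-2\vt)$. The constant becomes
$7\sec\vt$. A reverse inequality holds with the conjugate exponent.

\item Both exponents are optimal, for each $\vt\in(0,\pi/2)$ and each compact
operator of infinite rank on a separable space.

\item For a convergent LPA with infinite-dimensional kernel, every exponent
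larger than $q$ is still valid. So the additional angles needed to decide
convergence do not move the critical exponent. The endpoint $q$, however, can
be lost.
\end{itemize}

To state them, define for $0\le\vt<\pi/2$ the conjugate exponents
$p(\vt)\in(1,2]$ and $q(\vt)\in[2,\infty)$ by
\[
\frac1{p(\vt)}=\frac12+\frac\vt\pi,\qquad
\frac1{q(\vt)}=\frac12-\frac\vt\pi .
\]
For an infinite sequence of indices $\nu=(n_0<n_1<\cdots)$ and $r>0$, let
\[
V_r(y;\nu):=\Bigl(\sum_{k=1}^\infty
\|T_{n_k}^\dag y-T_{n_{k-1}}^\dag y\|^r\Bigr)^{1/r}.
\]
The \emph{$r$-variation} of $\{T_n^\dag y\}$ is $\sup_\nu V_r(y;\nu)$. A
sequence of finite $r$-variation converges, and the smaller $r$ is, the
stronger the property.

\begin{theorem}\label{thm1}
Let $\{(X_n,T_n)\}$ be a nested LPA for $T\in\mathcal B(X,Y)$. Let
$0\le\vt<\pi/2$, $p=p(\vt)$, $q=q(\vt)$ and $\nu=(n_0<n_1<\cdots)$.

\textup{(a)} Suppose that $\dim\cN(T)<\infty$ and that \eqref{ka} holds, so
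that $\cN(T)\subseteq X_{n_*}$ for some $n_*$. If $n_0\ge n_*$ and
$\sup_k\theta_{n_k}\le\vt$, then for every $y\in\cD(T^\dag)$
\begin{equation}\label{main}
C^{-1}V_q(y;\nu)\le\dist(T^\dag y,X_{n_0})
\le\|T_{n_0}^\dag y-T^\dag y\|\le C\,V_p(y;\nu),
\end{equation}
with $C=7\sec\vt$.

\textup{(b)} Let $\cN(T)$ be arbitrary and suppose that \eqref{bdd} holds. If
$\vt_0:=\sup_k\theta_{n_k}<\vt$, then \eqref{main} holds with
\[
C=7\sec\vt\,\max\Bigl\{1,\frac M{\sec\vt-\sec\vt_0}\Bigr\}.
\]

\textup{(c)} Let $\cN(T)$ be arbitrary. The LPA is convergent if and only if
there is an $r<\infty$ such that $\{T_n^\dag y\}$ has finite $r$-variation for
every $y\in\cD(T^\dag)$. In that case every $r>q(\limsup_n\theta_n)$ has this
property.
\end{theorem}

\begin{theorem}\label{thm2}
Let $0<\vt<\pi/2$, $p=p(\vt)$, $q=q(\vt)$, and write
$\nu_m:=(m,m+1,\dots)$.

\textup{(a)} Let $X$ be separable and let $T$ be any compact operator of
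infinite rank. Then $T$ has a convergent nested LPA with $\dim X_n=n$ and
$\sup_n\theta_n\le\vt$ such that, for every $m$:
\begin{itemize}
\item[\textup{(i)}] some $y\in\cR(T)$ satisfies $V_r(y;\nu_m)=\infty$ for all
$r<q$;
\item[\textup{(ii)}] if $r>p$, there is no constant $C$ with
$\|T_m^\dag y-T^\dag y\|\le C\,V_r(y;\nu_m)$ for all $y\in\cR(T)$.
\end{itemize}

\textup{(b)} There are a compact operator $T$ with $\dim\cN(T)=\infty$, a
convergent nested LPA for $T$ with $\sup_n\theta_n\le\vt$, and
$y\in\cR(T)$, such that $V_q(y;\nu_1)=\infty$.
\end{theorem}

\begin{remark}
The discrete solutions of a nested LPA are partial sums of a series, so our
question is related to basis theory. The theorems of Gurarii--Gurarii
\cite{GG} and James \cite{Jam} give upper $\ell^p$ and lower $\ell^q$ estimates
for basic sequences, with \emph{some} $p>1$ and $q<\infty$ depending on the
basis constant. The equivalence in Theorem~\ref{thm1}(c), without the value of
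$r$, can be deduced from them. Quantitative forms in Hilbert space are due to
McCarthy--Schwartz \cite{MS} and Nikolski \cite{Nik}. To our knowledge the best
exponents for a given basis constant had not been determined.
Lemma~\ref{key} gives them, endpoints included.

Its proof carries the Helson--Szeg\H o argument \cite{HS} from stationary
sequences to arbitrary ones, using the theorems of Arveson \cite{Arv} and
Crouzeix--Palencia \cite{CP}. The relation between sector and exponent in
Lemma~\ref{sector} is familiar from completeness theorems for root vectors
\cite[Chapter V]{GK}. Our examples use weights with power singularities, which
go back to Babenko \cite{Bab} and serve a similar purpose in \cite{Nik}.
\end{remark}

Sections 2 and 3 prove the two theorems. Section 4 shows that nestedness is
needed and gives some applications. Section 5 summarizes the results.

\section{Proof of Theorem \ref{thm1}}

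We prepare the proof with four lemmas. The first one writes the discrete
solutions in terms of commuting projections. Put
\[
N:=\cN(T),\quad N_n:=N\cap X_n,\quad S_n:=T_n^\dag T,\quad
Q_n:=P_{N^\perp}S_n,\quad \Pi_n:=S_n+P_{N_n}.
\]

\begin{lemma}\label{chain}
Let the LPA be nested.

\textup{(a)} $\Pi_n$ is a projection onto $X_n$, and
$\Pi_m\Pi_n=\Pi_{\min\{m,n\}}$. Moreover $T_n^\dag y=\Pi_nT^\dag y$ for
$y\in\cD(T^\dag)$.

\textup{(b)} $\sec\theta_n=\max\{1,\|Q_n\|\}$.

\textup{(c)} If $0<\varepsilon\le1$ and $G:=P_{N^\perp}+\varepsilon P_N$, then
\[
\|G\Pi_nG^{-1}\|\le\sec\theta_n+\varepsilon\|P_NS_n\|.
\]
If $N\subseteq X_n$, then $P_NS_n=0$.
\end{lemma}

\begin{proof}
(a) The range of $S_n$ lies in $\cN(T_n)^\perp=X_n\ominus N_n$. On $X_n$ the
operator $S_n$ agrees with $T_n^\dag T_n$, the orthogonal projection onto that
space. Hence $\Pi_n$ is a projection onto $X_n$. Since $S_nx=0$ exactly when
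$Tx\perp T(X_n)$, we have
\[
\cN(\Pi_n)=\bigl(T^*T(X_n)+N_n\bigr)^\perp .
\]
So the ranges of the $\Pi_n$ increase and their kernels decrease, which gives
the product formula. If $x=T^\dag y$, then $y-Tx\perp\cR(T)$ and $x\perp N$.
Therefore $T_n^\dag y=S_nx=\Pi_nx$.

(b) By \cite[Lemma 3.4]{DD14}, $Q_n=T^\dag P_{T(X_n)}T$ is a projection with
$\cR(Q_n)=T^\dag T(X_n)$ and $\cR(Q_n^*)=T^*T(X_n)$. By
\cite[Lemma 3.3]{DD14}, every bounded projection $S\neq0$ satisfies
$\|P_{\cR(S)}-P_{\cR(S^*)}\|^2=1-\|S\|^{-2}$. This proves (b) when $Q_n\ne0$.
If $Q_n=0$, then $\theta_n=0$.

(c) As $S_n$ vanishes on $N$,
\[
G\Pi_nG^{-1}=(Q_n+P_{N_n})+\varepsilon P_NS_n .
\]
The operator in parentheses is block diagonal with respect to
$N^\perp\oplus N$, so its norm is at most $\sec\theta_n$ by (b). If
$N\subseteq X_n$, then $\cR(S_n)\subseteq X_n\ominus N$.
\end{proof}

The next lemma is standard.

\begin{lemma}\label{angle}
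Let $0\le\vt<\pi/2$. A projection $\Pi$ on a Hilbert space satisfies
$\|\Pi\|\le\sec\vt$ if and only if
\begin{equation}\label{sep}
|\langle u,v\rangle|\le\sin\vt\,\|u\|\,\|v\|
\end{equation}
for all $u\in\cR(\Pi)$ and $v\in\cN(\Pi)$.
\end{lemma}

\begin{proof}
The norm bound means that $\cos\vt\,\|u\|\le\|u+\lambda v\|$ for all such $u,v$
and all scalars $\lambda$. For $v\ne0$ the minimum of $\|u+\lambda v\|^2$ is
$\|u\|^2-|\langle u,v\rangle|^2/\|v\|^2$.
\end{proof}

For a square complex matrix $F$, let
$W(F):=\{\langle F\xi,\xi\rangle:\|\xi\|=1\}$ be its numerical range. We use
the following two published results.

\begin{itemize}
\item \emph{Arveson's distance formula} \cite{Arv}. The distance in operator
norm from a $K\times K$ matrix $(U_{ij})$ to the upper triangular matrices
equals $\max_{1\le k<K}\|(U_{ij})_{i>k\ge j}\|$.

\item \emph{The Crouzeix--Palencia inequality} \cite{CP}. If $f$ is
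holomorphic in a neighbourhood of $W(F)$, then
$\|f(F)\|\le(1+\sqrt2)\max_{W(F)}|f|$.
\end{itemize}

\begin{lemma}\label{sector}
Let $0<\vt<\pi/2$ and $\kappa:=\pi/(2\vt)$. Let $F$ be a $K\times K$ matrix
with eigenvalues $\lambda_1,\dots,\lambda_K$, counted with algebraic
multiplicity. If
\[
W(F)\subseteq\Sigma_\vt:=\{z\ne0:|\arg z|\le\vt\},
\]
then $\|F\|\le10\bigl(\sum_k|\lambda_k|^\kappa\bigr)^{1/\kappa}$.
\end{lemma}

\begin{proof}
By continuity it suffices to prove the bound with any $\tau\in(1,\kappa)$ in
place of $\kappa$. Multiplying $F$ by a positive number, we may assume that
$\sum_k|\lambda_k|^\tau=1$. The open sector
$\Omega:=\{z\neq0:|\arg z|<\pi/(2\tau)\}$ contains $W(F)$, and hence all the
$\lambda_k$. The principal power $z^\tau$ maps it onto the open right
half-plane. Put $\mu_k:=\lambda_k^\tau$ and
\[
b_k(z):=\frac{z^\tau-\mu_k}{z^\tau+\overline{\mu_k}},\qquad
b:=\prod_{k=1}^Kb_k,\qquad f(z):=z\bigl(1-b(z)\bigr).
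\]
These functions are holomorphic in $\Omega$, with $|b_k|\le1$ and
$b_k(\lambda_k)=0$. Thus $b$ is a holomorphic multiple of the characteristic
polynomial of $F$. The Cayley--Hamilton theorem gives $b(F)=0$, so $f(F)=F$.

Let $z\in\Omega$. If $|z|\le2$, then $|f(z)|\le4$. If $|z|>2$, then
$|z^\tau+\overline{\mu_k}|\ge|z|-1$, and
\[
|f(z)|\le|z|\sum_k|1-b_k(z)|
=|z|\sum_k\frac{2\re\mu_k}{|z^\tau+\overline{\mu_k}|}
\le\frac{2|z|}{|z|-1}\le4 .
\]
The Crouzeix--Palencia inequality now yields $\|F\|\le4(1+\sqrt2)<10$.
\end{proof}

Call vectors $d_1,\dots,d_K$ in a Hilbert space \emph{$\vt$-separated} if
\eqref{sep} holds whenever $1\le k<K$, $u\in\spn\{d_1,\dots,d_k\}$ and
$v\in\spn\{d_{k+1},\dots,d_K\}$.

\begin{lemma}\label{key}
Let $0\le\vt<\pi/2$, $p=p(\vt)$ and $q=q(\vt)$. If $d_1,\dots,d_K$ are
$\vt$-separated, then
\[
\frac1{7\sec\vt}\Bigl(\sum_k\|d_k\|^q\Bigr)^{1/q}
\le\Bigl\|\sum_kd_k\Bigr\|
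\le7\sec\vt\Bigl(\sum_k\|d_k\|^p\Bigr)^{1/p}.
\]
\end{lemma}

\begin{proof}
For $\vt=0$ the vectors are orthogonal, so let $\vt>0$. Put $s:=\sin\vt$,
$\kappa:=\pi/(2\vt)$ and $d:=\sum_kd_k$. We may discard zero vectors, and then
the $d_k$ are linearly independent. Let $H$ be their span. The hypothesis
bounds the norms of certain products of two orthogonal projections, so it
survives complexification. We may therefore take $\mathbb K=\mathbb C$.

\emph{Step 1: a triangular form close to the inner product.} Apply the
Gram--Schmidt process in both directions. This gives orthonormal bases
$\{u_j\}$ and $\{v_i\}$ of $H$ such that, for all $k$,
\[
\spn\{u_1,\dots,u_k\}=\spn\{d_1,\dots,d_k\},\qquad
\spn\{v_k,\dots,v_K\}=\spn\{d_k,\dots,d_K\}.
\]
Let $U_{ij}:=\langle u_j,v_i\rangle$. By hypothesis, each submatrix
$(U_{ij})_{i>k\ge j}$ has norm at most $s$. Arveson's formula gives an upper
triangular matrix $(A_{ij})$ within distance $s$ of $(U_{ij})$. Define an
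operator $A$ on $H$ by $\langle Au_j,v_i\rangle=A_{ij}$. Then
\begin{equation}\label{A}
\|I-A\|\le s,\qquad\langle Ad_j,d_i\rangle=0\quad(i>j).
\end{equation}
In particular $A$ is invertible. If $h=Ag$, then $\|g-h\|\le\|g\|$, and
expanding the square gives
\begin{equation}\label{Ainv}
\|h\|^2\le2\re\langle A^{-1}h,h\rangle\quad\forall h\in H.
\end{equation}

\emph{Step 2: two sectorial matrices.} Let $c=(c_1,\dots,c_K)$ have positive
entries, to be chosen below. Define the isomorphism $\Gamma:\mathbb C^K\to H$
by $\Gamma\xi:=\sum_k\xi_kd_k/c_k$, so that $\Gamma c=d$. By \eqref{A}, the
matrix $F:=\Gamma^*A\Gamma$ is upper triangular, and its eigenvalues
$\lambda_k=\langle Ad_k,d_k\rangle/c_k^2$ satisfy
\[
(1-s)\frac{\|d_k\|^2}{c_k^2}\le|\lambda_k|\le2\,\frac{\|d_k\|^2}{c_k^2}.
\]
For $\xi\ne0$ the number $\langle F\xi,\xi\rangle/\|\Gamma\xi\|^2$ lies in the
disc $|z-1|\le s$, which is contained in $\Sigma_\vt$. Hence
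$W(F)\subseteq\Sigma_\vt$. Also $W(F^{-1})\subseteq\Sigma_\vt$, because
$\langle F^{-1}F\xi,F\xi\rangle=\overline{\langle F\xi,\xi\rangle}$.

By \eqref{A}, $(1-s)\|\Gamma\|^2\le\|F\|$. Since
$F^{-1}=\Gamma^{-1}A^{-1}(\Gamma^{-1})^*$, inequality \eqref{Ainv} gives
$\|\Gamma^{-1}\|^2\le2\|F^{-1}\|$. Apply Lemma~\ref{sector} to $F$ and to
$F^{-1}$, and note that $20/(1-s)\le40\sec^2\vt$. Taking square roots, we get
\begin{equation}\label{Gamma}
\begin{aligned}
\|\Gamma\|&\le7\sec\vt
\Bigl(\sum_k(\|d_k\|/c_k)^{2\kappa}\Bigr)^{1/(2\kappa)},\\
\|\Gamma^{-1}\|&\le7\sec\vt
\Bigl(\sum_k(c_k/\|d_k\|)^{2\kappa}\Bigr)^{1/(2\kappa)}.
\end{aligned}
\end{equation}

\emph{Step 3: the choice of $c$.} We have
$\frac1p-\frac12=\frac1{2\kappa}=\frac12-\frac1q$. First take
$c_k=\|d_k\|^{p/2}$ and $\sigma:=\sum_k\|d_k\|^p$. Then
$(\|d_k\|/c_k)^{2\kappa}=\|d_k\|^p$, and \eqref{Gamma} gives
\[
\|d\|\le\|\Gamma\|\,\|c\|\le7\sec\vt\;\sigma^{1/(2\kappa)}\sigma^{1/2}
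=7\sec\vt\;\sigma^{1/p}.
\]
Next take $c_k=\|d_k\|^{q/2}$ and $\sigma:=\sum_k\|d_k\|^q$. Then
$(c_k/\|d_k\|)^{2\kappa}=\|d_k\|^q$, and
\[
\sigma^{1/2}=\|c\|\le\|\Gamma^{-1}\|\,\|d\|
\le7\sec\vt\;\sigma^{1/(2\kappa)}\|d\| .
\]
This says that $\sigma^{1/q}\le7\sec\vt\,\|d\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We prove (a) and (b) together. In case (a) let $\varepsilon:=1$. In case (b)
let $1/\varepsilon:=\max\{1,M/(\sec\vt-\sec\vt_0)\}$. In both cases
$C=7\varepsilon^{-1}\sec\vt$. By Lemma~\ref{chain}(c), the operator
$G=P_{N^\perp}+\varepsilon P_N$ satisfies
\begin{equation}\label{G}
\|G\Pi_{n_k}G^{-1}\|\le\sec\vt\quad(k\ge0),\qquad
\varepsilon\|z\|\le\|Gz\|\le\|z\|\quad(z\in X).
\end{equation}
Write $x:=T^\dag y$, $x_n:=T_n^\dag y=\Pi_nx$ and $h:=x-P_{X_{n_0}}x$. Fix
$K\geq1$ and put
\[
d_0:=\Pi_{n_0}h,\qquad
d_k:=(\Pi_{n_k}-\Pi_{n_{k-1}})h\quad(1\le k\le K),\qquad
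d_{K+1}:=(I-\Pi_{n_K})h .
\]
These vectors add up to $h$. Every $\Pi_{n_k}$ is the identity on $X_{n_0}$,
so $d_k=x_{n_k}-x_{n_{k-1}}$ for $1\le k\le K$. By Lemma~\ref{chain}(a), for
$0\le k\le K$ the vectors $d_0,\dots,d_k$ lie in $\cR(\Pi_{n_k})$, and
$d_{k+1},\dots,d_{K+1}$ lie in $\cN(\Pi_{n_k})$. It follows from \eqref{G} and
Lemma~\ref{angle} that $Gd_0,\dots,Gd_{K+1}$ are $\vt$-separated.

Apply the lower bound of Lemma~\ref{key} to this list, and the upper bound to
the sublist $Gd_1,\dots,Gd_K$. By \eqref{G} we obtain
\[
\Bigl(\sum_{k=1}^K\|d_k\|^q\Bigr)^{1/q}\le C\|h\|,\qquad
\|x_{n_K}-x_{n_0}\|\le C\Bigl(\sum_{k=1}^K\|d_k\|^p\Bigr)^{1/p}.
\]
Here $\|h\|=\dist(x,X_{n_0})$. The $\Pi_{n_K}$ are uniformly bounded by
\eqref{G}, so
\[
x-x_{n_K}=(I-\Pi_{n_K})(x-P_{X_{n_K}}x)\to0\quad(K\to\infty).
\]
Letting $K\to\infty$ proves the outer inequalities in \eqref{main}. The middle
one holds because $x_{n_0}\in X_{n_0}$.

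(c) A sequence of finite $r$-variation is bounded. If every $\{T_n^\dag y\}$
is bounded, the uniform boundedness principle gives \eqref{bdd}. Conversely,
assume \eqref{bdd}. Lemma~\ref{chain}(b) shows that
$\vt^*:=\limsup_n\theta_n<\pi/2$. Any finite $r>q(\vt^*)$ equals $q(\vt)$ for
some $\vt\in(\vt^*,\pi/2)$. Choose $m$ with $\sup_{n\ge m}\theta_n<\vt$. Part
(b) bounds $V_r(y;\nu)$ uniformly over all $\nu$ with $n_0\ge m$. An arbitrary
$\nu$ contributes at most $m$ further differences, each of norm at most
$2M\|T^\dag y\|$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

The examples are direct sums of finite-dimensional models. Let $0<\vt<\pi/2$
and $\alpha:=2\vt/\pi$, so that $2/p=1+\alpha$ and $2/q=1-\alpha$. Let
$H(\vt,L)$ be $\mathbb K^L$ with the Hilbert norm
\[
\|c\|_w^2:=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat c(t)|^2w(t)\,dt,\qquad
\hat c(t):=\sum_{l=1}^Lc_le^{ilt},\qquad w(t):=|\tan(t/2)|^\alpha .
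\]
Denote its coordinate vectors by $e_1,\dots,e_L$. They all have the same norm,
which does not depend on $L$. Put
\[
E_jc:=(c_1,\dots,c_j,0,\dots,0),\qquad
\mathbf u:=\sum_{l=1}^Le_l,\qquad \mathbf v:=\sum_{l=1}^L(-1)^le_l .
\]
Below, $C_\vt$ denotes positive constants that depend only on $\vt$.

\begin{lemma}\label{model}
The following hold in $H(\vt,L)$.

\textup{(a)} $\|E_j\|\le\sec\vt$ for all $j$.

\textup{(b)} $\|\mathbf u\|_w\le C_\vt L^{1/q}$ and
$\|\mathbf v\|_w\ge C_\vt^{-1}L^{1/p}$.

\textup{(c)} If $I_0,I_1,\dots$ are intervals in $\{1,\dots,L\}$, possibly
empty, with $|I_j|\le2^j$, then
\[
\sum_j2^{-2j/p}\Bigl|\sum_{l\in I_j}c_l\Bigr|^2\le C_\vt\|c\|_w^2 .
\]
\end{lemma}

\begin{proof}
(a) This is the easy half of the Helson--Szeg\H o argument. The function
$\phi(z):=((1-z)/(1+z))^\alpha$ lies in the Hardy space $H^1$ of the disc,
since $\alpha<1$. Its boundary values are $w(t)e^{\mp i\vt}$, so
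\[
|w(t)-\cos\vt\,\phi(e^{it})|=\sin\vt\;w(t).
\]
Let $a\in\cR(E_j)$ and $b\in\cN(E_j)$. The trigonometric polynomial
$\hat b\,\overline{\hat a}$ has only positive frequencies, so its integral
against $\phi$ vanishes. Hence
\[
|\langle b,a\rangle_w|
=\Bigl|\frac1{2\pi}\int_{-\pi}^\pi
\hat b\,\overline{\hat a}\,(w-\cos\vt\,\phi)\,dt\Bigr|
\le\sin\vt\,\|a\|_w\|b\|_w ,
\]
and Lemma~\ref{angle} applies.

(b) For an interval $I$ put $D_I(t):=\sum_{l\in I}e^{ilt}$. Then
$|D_I(t)|\le\min\{|I|,\pi/|t|\}$ on $[-\pi,\pi]$. The weight $w$ is
integrable, and $w(t)\le|t|^\alpha$ for $|t|\le\pi/2$. Therefore
\[
\|\mathbf u\|_w^2\le C_\vt+\int_0^{\pi/2}\min\{L,\pi/t\}^2t^\alpha\,dt
\le C_\vt L^{1-\alpha}.
\]
For $\pi-1/L\le t<\pi$ we have $|\hat{\mathbf v}(t)|\ge2L/\pi$ and
$w(t)\ge L^\alpha$. Hence $\|\mathbf v\|_w^2\ge2\pi^{-3}L^{1+\alpha}$.

(c) The $j$-th term is $|\langle\hat c\,w^{1/2},\psi_j\rangle|^2$, where
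$\psi_j:=2^{-j/p}D_{I_j}w^{-1/2}$ and the inner product is that of
$L^2(dt/2\pi)$. We have $w(t)^{-1}\le2|t|^{-\alpha}$. For $i\le j$, splitting
the integral at $2^{-j}$ and $2^{-i}$ gives
\[
\int_0^\pi\min\{2^i,\pi/t\}\min\{2^j,\pi/t\}\,t^{-\alpha}\,dt
\le C_\vt(1+j-i)\,2^{i+j\alpha}.
\]
Consequently
\[
|\langle\psi_i,\psi_j\rangle|\le C_\vt(1+|i-j|)\,2^{-|i-j|(1-\alpha)/2}.
\]
By Schur's test the Gram matrix of $\{\psi_j\}$ has norm at most $C_\vt$,
which proves (c).
\end{proof}

The next lemma places such a model, up to a small error, inside any compact
operator of infinite rank.

\begin{lemma}\label{embed}
Let $b_1,\dots,b_L$ be orthonormal eigenvectors of $T^*T$ such that the numbers
$\sigma_j:=\|Tb_j\|$ satisfy $0<\sigma_{j+1}\le\eta\sigma_j$, where $\eta<1$.
Then $H(\vt,L)$ can be identified isometrically with $\spn\{b_1,\dots,b_L\}$ in
such a way that the following holds. If $\widetilde E_jx$ denotes the minimizer
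of $\|T(z-x)\|$ over $z\in\cR(E_j)$, then
\[
\|\widetilde E_j-E_j\|\le\eta\sec^2\vt\quad\text{on }H(\vt,L),
\qquad 1\le j\le L .
\]
\end{lemma}

\begin{proof}
Orthonormalize $e_L,\dots,e_1$ in this order, and identify the resulting
vectors with $b_L,\dots,b_1$. Then $\cN(E_j)=\spn\{b_{j+1},\dots,b_L\}$. The
case $j=L$ is trivial, so let $j<L$. Put $g:=(I-E_j)x$ and
$z:=(\widetilde E_j-E_j)x=\widetilde E_jg$. Since $Tz$ is an orthogonal
projection of $Tg$,
\[
\|Tz\|\le\|Tg\|\le\sigma_{j+1}\|g\|.
\]
Let $P$ be the orthogonal projection onto $\spn\{b_1,\dots,b_j\}$. Then
$z=E_jz=E_jPz$ and $\|Pz\|\le\|Tz\|/\sigma_j$. Hence
$\|z\|\le\eta\|E_j\|\,\|I-E_j\|\,\|x\|$. Both operator norms are at most
$\sec\vt$, by Lemmas~\ref{model}(a) and~\ref{angle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(a) Choose $0<\vt_1<\vt_2<\cdots$ tending to $\vt$, and put
$q_k:=q(\vt_k)-1/k$ and $p_k:=p(\vt_k)+1/k$. By Lemma~\ref{model} we can take
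$L_k$ so large that, in $H_k:=H(\vt_k,L_k)$ and with $E_0:=0$,
\begin{equation}\label{strict}
\begin{gathered}
\max_j\|E_j\|<\sec\vt,\qquad
\Bigl(\sum_j\|(E_j-E_{j-1})\mathbf u_k\|^{q_k}\Bigr)^{1/q_k}
>k^2\|\mathbf u_k\|,\\
\|\mathbf v_k\|
>k\Bigl(\sum_j\|(E_j-E_{j-1})\mathbf v_k\|^{p_k}\Bigr)^{1/p_k}.
\end{gathered}
\end{equation}
Here $\mathbf u_k,\mathbf v_k$ are the vectors $\mathbf u,\mathbf v$ of $H_k$.

Fix an orthonormal basis of $X$ consisting of eigenvectors of $T^*T$. There are
infinitely many positive eigenvalues, and they tend to zero. By
Lemma~\ref{embed} we can identify the $H_k$ with the spans of disjoint finite
sets of basis vectors in $N^\perp$, taking $\eta$ so small at each stage that
\eqref{strict} remains true for the $\widetilde E_j$. We do this so as to leave
infinitely many basis vectors unused, and call them $f_1,f_2,\dots$. Now list
$f_1$, then the coordinate vectors of $H_1$, then $f_2$, then the coordinate
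vectors of $H_2$, and so on. Let $X_n$ be the span of the first $n$ vectors in
the list. This is a nested LPA with $\dim X_n=n$.

The spaces $H_k$ and $\mathbb Kf_i$ are mutually orthogonal, and so are their
images under $T$. Hence the least-squares problem splits. On $H_k$ the operator
$S_n$ acts as one of $0,\widetilde E_1,\dots,\widetilde E_{L_k}=I$. It fixes
$f_i$ if $f_i\in X_n\cap N^\perp$ and annihilates it otherwise. So
$\|S_n\|\le\sec\vt$. Thus the LPA converges, and $\theta_n\le\vt$ by
Lemma~\ref{chain}(b).

For (i), let $x:=\sum_kk^{-1}\mathbf u_k/\|\mathbf u_k\|$ and $y:=Tx$. If
$r<q$, then $r\le q_k$ for large $k$. The differences that belong to $H_k$ then
give $V_r(y;\nu_m)\ge k$ for all large $k$, by \eqref{strict}.

For (ii), let $r>p$ and $y_k:=T\mathbf v_k$. For large $k$ we have $r\ge p_k$
and $T_m^\dag y_k=0$, and therefore
\[
\|T_m^\dag y_k-T^\dag y_k\|=\|\mathbf v_k\|>k\,V_r(y_k;\nu_m).
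\]

(b) We first construct one block. Let $L=2^J$ and $H:=H(\vt,L)$. Let
$\mathcal I$ be the set of dyadic intervals
$\{(i-1)2^j+1,\dots,i2^j\}\subseteq\{1,\dots,L\}$, and let
$Z:=\ell^2(\mathcal I)$. Define
\[
\Lambda:H\to Z,\qquad(\Lambda c)_I:=|I|^{-1/p}\sum_{l\in I}c_l .
\]
On the orthogonal sum $H\oplus Z$ let $T(c,z):=\beta c$, where $\beta>0$ and
the target space $\mathbb K^L$ carries the Euclidean norm. The kernel of $T$ is
$Z$. Let $Z_n$ consist of the $z\in Z$ supported on $\{I:\max I\le n\}$, and
put
\[
X_n:=\{(c,\Lambda c+z):c\in\cR(E_n),\ z\in Z_n\},\qquad1\le n\le L.
\]
These spaces increase to $X_L=H\oplus Z$. Minimizing first the residual and
then the norm, we find
\begin{equation}\label{twist}
S_n(c,z)=\bigl(E_nc,\ (I-P_{Z_n})\Lambda E_nc\bigr).
\end{equation}
The second component is supported on the intervals with $\min I\le n<\max I$.
There is at most one such $I$ of each length $2^j$, and the corresponding
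coordinate is $2^{-j/p}\sum_{l\in I,\,l\le n}c_l$. So Lemma~\ref{model}(a),(c)
gives
\[
\|Q_n\|\le\sec\vt,\qquad\|S_n\|\le C_\vt ,
\]
uniformly in $n$, $J$ and $\beta$.

Let $x_n:=S_n(\mathbf u,0)$. Suppose that $1\le j<J$ and that $n\le L$ is an
odd multiple of $2^j$. There are $2^{-j-1}L$ such $n$. By \eqref{twist}, the
coordinate of $x_n$ at $I=\{n-2^j+1,\dots,n\}$ is zero, while that of
$x_{n-1}$ is $2^{-j/p}(2^j-1)\ge2^{j/q}/2$. Summing over $n$ and $j$ and using
Lemma~\ref{model}(b), we get
\begin{equation}\label{log}
\sum_{n=2}^L\|x_n-x_{n-1}\|^q\ge2^{-q-1}(J-1)L
\ge C_\vt^{-1}(J-1)\|\mathbf u\|_w^q .
\end{equation}

Now take the orthogonal sum of such blocks with $J_k\ge k^q+1$. Choose
$\beta_k$ so that the $k$-th block of $T$ has norm at most $1/k$. Then $T$ is
compact and $\dim\cN(T)=\infty$. Let the trial spaces exhaust the blocks one
after another. The above bounds for $Q_n$ and $S_n$ persist, so the LPA is
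convergent and $\theta_n\le\vt$. Let $x$ have the component
$k^{-1}(\mathbf u/\|\mathbf u\|_w,0)$ in the $k$-th block. By \eqref{log},
every block contributes at least $C_\vt^{-1}$ to $V_q(Tx;\nu_1)^q$. Hence
$V_q(Tx;\nu_1)=\infty$.
\end{proof}

\section{Examples and Remarks}

We first show that Theorem~\ref{thm1} has no counterpart for arbitrary LPAs.
We then apply Lemma~\ref{key} to the propagation of data errors.

\begin{example}[Trial spaces that are not nested]\label{nonnested}
Let $T$ be an injective bounded diagonal operator on $\ell^2$, with unit
vectors $e^k$. For $k=1,2,\dots$ in turn, let the trial space switch $2^k$
times between $\spn\{e^1,\dots,e^k\}$ and $\spn\{e^1,\dots,e^{k+1}\}$. Then
$T_n^\dag T=P_{X_n}$, so the LPA converges and all $\theta_n$ vanish. For
$x=\sum_ke^k/k$ and every $r>0$, however,
\[
V_r(Tx;\nu_1)^r\ge\sum_k2^k(k+1)^{-r}=\infty .
\]
\end{example}

\begin{example}[Noise amplification]
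Let $T$ be injective, let $\{\varphi_k\}$ be an orthonormal basis of $X$, and
let $X_n:=\spn\{\varphi_1,\dots,\varphi_n\}$ and $X_0:=\{0\}$. The numbers
$\rho_k:=\dist(T\varphi_k,T(X_{k-1}))$ are the diagonal entries in the QR
factorization of $T\varphi_1,T\varphi_2,\dots$, without pivoting. If
$\sup_n\theta_n\le\vt$ with $0<\vt<\pi/2$, then
\[
\max_{k\le n}\frac1{\rho_k}\le\|T_n^\dag\|
\le7\sec^2\vt\Bigl(\sum_{k\le n}\rho_k^{-\pi/\vt}\Bigr)^{\vt/\pi}.
\]
\end{example}

\begin{remark}
A data error of size $\delta$ changes the discrete solution by at most
$\delta\|T_n^\dag\|$. In this example the smallest $\rho_k$ determines that
quantity up to the factor $7n^{\vt/\pi}\sec^2\vt$.
\end{remark}

\begin{proof}
Put $g_k:=(I-\Pi_{k-1})\varphi_k$, with $\Pi_0:=0$. Then
$g_k\in X_k\cap\cN(\Pi_{k-1})$, and $\|\Pi_k\|\le\sec\vt$ by
Lemma~\ref{chain}(c). By Lemma~\ref{angle} the $g_k$ are $\vt$-separated and
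$\|g_k\|\le\sec\vt$. Also $\|g_k\|\ge1$, since $\varphi_k\perp X_{k-1}$. The
vectors $Tg_k$ are orthogonal, with norms $\rho_k$. As $\|T_n^\dag\|$ is the
supremum of $\|z\|/\|Tz\|$ over $0\neq z\in X_n$, the choice $z=g_k$ gives the
lower bound. For $z=\sum_{k\le n}\xi_kg_k$, Lemma~\ref{key} and H\"older's
inequality give
\[
\|z\|\le7\sec^2\vt\Bigl(\sum_{k\le n}|\xi_k|^p\Bigr)^{1/p}
\le7\sec^2\vt\Bigl(\sum_{k\le n}\rho_k^{-\pi/\vt}\Bigr)^{\vt/\pi}\|Tz\| .
\qedhere
\]
\end{proof}

\begin{remark}
In the setting of Theorem~\ref{thm1}(a), the number of indices $k$ with
$\|T_{n_k}^\dag y-T_{n_{k-1}}^\dag y\|\ge\epsilon$ is at most
$\bigl(7\epsilon^{-1}\sec\vt\,\dist(T^\dag y,X_{n_0})\bigr)^{q}$. Likewise,
\[
\min_{1\le k\le K}\|T_{n_k}^\dag y-T_{n_{k-1}}^\dag y\|
\le7\sec\vt\;K^{-1/2+\vt/\pi}\dist(T^\dag y,X_{n_0}).
\]
Neither bound requires any smoothness of $T^\dag y$.
\end{remark}

\begin{remark}
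Lemma~\ref{key} also gives the exact exponent in the McCarthy--Schwartz
inequality \cite{MS,Nik}. Let a basis of a $K$-dimensional Hilbert space have
basis constant at most $\sec\vt$, where $0<\vt<\pi/2$. Combining the two bounds
of the lemma with H\"older's inequality shows that its unconditional constant
is at most $49K^{2\vt/\pi}\sec^2\vt$. By Lemma~\ref{model}(a),(b), the
coordinate basis of $H(\vt,K)$ attains the order $K^{2\vt/\pi}$.
\end{remark}

\section{Conclusions}

In \cite{DD14} the offset angle enters the convergence criterion and the
constant of the error estimate. For nested trial spaces it also fixes an
exponent. Consider convergent LPAs with $\sup_n\theta_n\le\vt$, where
$0<\vt<\pi/2$, and let $q=2\pi/(\pi-2\vt)$. The table records whether
$\{T_n^\dag y\}$ must have finite $r$-variation for every $y\in\cD(T^\dag)$.
Its entries follow from Theorems~\ref{thm1} and~\ref{thm2} and
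Example~\ref{nonnested}.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Class of LPAs & $r<q$ & $r=q$ & $q<r<\infty$\\ \hline
nested, finite-dimensional kernel & no & yes & yes\\ \hline
nested, arbitrary kernel & no & no & yes\\ \hline
not necessarily nested & no & no & no\\ \hline
\end{tabular}
\end{center}

At $\vt=0$ both exponents in \eqref{main} equal $2$, as in Parseval's identity.
At $\vt=\pi/4$ they are $p=4/3$ and $q=4$. As $\vt\to\pi/2$ they tend to $1$
and $\infty$, the exponents of the triangle inequality and of the single-level
estimate \eqref{dd}.

We have not determined the best constant in \eqref{main}. We also leave open
whether the last inequality in \eqref{main} holds at the endpoint when the
kernel is infinite-dimensional.

\end{document}
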